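# When Do Eigenvectors Matter in Cross-Domain Knowledge Distillation? The Exact Price of Joint Diagonalizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of cross-domain distillation often assume that the covariance matrices of the domains are jointly diagonalizable. We ask what this assumption hides, in high-dimensional ridge regression with an isotropic random parameter. With one teacher it hides nothing, and with several teachers and one student its cost obeys a sharp bound. When many students share a pool of teachers, non-commuting source domains can give every student the risk of pooling its teachers' data, while all commuting ones are held to a strictly larger *Poisson risk*. For students with many teachers, we determine this worst-case gap at every sample size and noise level. Commuting domains can always deliver a fraction $1-1/e$ of the optimal gain of a label-free student, and this constant is sharp. Without the assumption, the optimal risk is uncomputable, even when each student has only three teachers.

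## 1. Introduction

Knowledge distillation (KD) trains a student on the predictions of one or more teachers (Hinton et al., 2015). In cross-domain KD each model has its own input distribution. For linear models, the effect of this covariate shift is governed by the covariance matrices $\Sigma_0,\Sigma_1,\dots,\Sigma_K$ of the target and source domains. A common simplification is to give these matrices one eigenbasis (Mallinar et al., 2024; Ildiz et al., 2025).

Recently, Li et al. (2026) removed this condition. Their risk formulas depend on the overlaps between source and target eigenvectors. They also observe that covariate shift can help the student, and they outline an extension to several teachers. A more general formula, however, need not describe any new behavior. This leaves a basic question: *can source domains with misaligned eigenvectors do something for a student that no jointly diagonalizable domains can do, and if so, how much?*

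We answer this question in their random-parameter setting. The proofs are in the appendix. Our contributions are the following:

- **A single student.** With one teacher, every pair of covariances has a commuting counterpart with the same spectra and the same asymptotic risk function. With several teachers this fails, and we give a sharp bound on the loss (Theorem 3.2).

- **The exact price with shared teachers.** Suppose that each student consults $d$ teachers from a common pool, and that these hold $aM$ samples in total in dimension $M$. For large $d$, we find the largest possible gap between the best commuting and the best general source domains (Theorem 3.6). At low noise, the extremal risks are
$$
\underbrace{(1-a)_+}_{\text{general shift}}\quad<\quad\underbrace{e^{-a}}_{\text{commuting shift}}\quad<\quad\underbrace{(1+a)^{-1}}_{\text{no shift}} .
$$
Above an explicit noise level, commuting shifts give no benefit at all in the extremal case, while general shifts still match data pooling.

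- **Uncomputability.** Already for $d=3$, no algorithm approximates the optimal risk to within a certain fixed constant (Theorem 4.1).

### 1.1. Related Works

**KD and covariate shift.** Sharp risk formulas for linear KD appear in Ildiz et al. (2025), Li et al. (2026) and Dang et al. (2026). Describing two covariances through their eigenvalues and overlaps is standard (Tripuraneni et al., 2021), and the one-teacher part of Theorem 3.2 is an easy consequence of that description. These works evaluate the risk for given domains. We compare what two classes of domains can achieve.

**Ensembles.** Dobriban & Sheng (2020) analyzed optimally weighted sums of ridge estimators with a common covariance. Our no-shift benchmark is their infinite-worker limit. Ramchandran & Mukherjee (2026) compare pooling with ensembling under covariate shift. LeJeune et al. (2020) study feature subsampling, which is a commuting form of diversity. In forecast aggregation, Satopää et al. (2016) model information by subsets of an interval and obtain the correlation polytope. The same polytope constrains optimally tuned commuting teachers.

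**Non-commuting projections.** Families of projections that no commuting family can imitate go back to Bell (1964) and Kochen & Specker (1967). The sets of their pairwise traces are studied by Dykema et al. (2019). Our uncomputability result is a reduction from a theorem of Culf & Mastel (2024), which builds on $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al., 2020). Our main lower bound needs a Poisson approximation for random orthonormal bases. Its proof follows the spherical-harmonic method of Klartag & Regev (2011); see also Goldstein et al. (2017). We know of no earlier use of these ideas for the risk of distillation.

### 1.2. Notations

For an $n\times n$ matrix, $\operatorname{tr}=n^{-1}\operatorname{Tr}$ is the normalized trace, $\|A\|_1=\operatorname{tr}|A|$, $\|A\|_2^2=\operatorname{tr}A^\top A$, and $\|A\|$ is the spectral norm. Scalar functions act on symmetric matrices through their eigenvalues. All projections are orthogonal. The constant $C$ may change between occurrences. With $\sigma^2>0$ the noise variance, we write
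$$
\phi(x)=\frac{x}{1+x},\qquad \psi(x)=\sigma^2x+\phi(x),\qquad x\ge 0 .
$$

## 2. Preliminaries

### 2.1. Problem setup

Domain $0$ is the target and domains $1,\dots,K$ are the sources, with $K$ fixed as $M\to\infty$. Domain $i$ has data
$$
X_i=\Sigma_i^{1/2}Z_i\in\mathbb R^{M\times N_i},\qquad y_i=X_i^\top\beta+\varepsilon_i .
$$

**Assumption 2.1.** The parameter $\beta$ and all $Z_i,\varepsilon_i$ are independent. Moreover:

(a) $Z_i$ has i.i.d. entries with mean zero, unit variance and bounded moments of every order, and $N_i/M\to\alpha_i\in(0,\infty)$.

(b) For a fixed $\tau>0$, we have $\|\Sigma_i\|<\tau^{-1}$, and at least $\tau M$ eigenvalues of $\Sigma_i$ exceed $\tau$.

(c) $\mathbb E\beta\beta^\top=I/M$, $\mathbb E\varepsilon_i=0$ and $\mathbb E\varepsilon_i\varepsilon_i^\top=\sigma^2I$.

**Teacher models.** For a fixed $\lambda_i>0$, the ridge estimator of domain $i$ is
$$
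\hat\beta_i=(X_iX_i^\top+N_i\lambda_iI)^{-1}X_iy_i .
$$
We call it *tuned* if it uses the optimal penalty $\lambda_i=\sigma^2/\alpha_i$.

**Student model.** Given imitation parameters $\xi=(\xi_0,\dots,\xi_K)\in\mathbb R^{K+1}$, the student is
$$
\beta_{\mathsf s}=\arg\min_b\ \frac1{N_0}\Big\|\xi_0y_0+\sum_{i=1}^K\xi_iX_0^\top\hat\beta_i-X_0^\top b\Big\|^2+\lambda_0\|b\|^2. \tag{1}
$$
When the entries of $\xi$ sum to one, this is the multi-teacher student of Li et al. (2026, Section 5.3). A general $\xi$ amounts to adding one teacher that always predicts zero. We study the expected excess risk
$$
\mathbf{ER}(\xi)=\mathbb E\|\Sigma_0^{1/2}(\beta_{\mathsf s}-\beta)\|^2 .
$$

### 2.2. Random matrix theory

Let $m_i>0$ be the solution of $\lambda_im_i+\alpha_i^{-1}\operatorname{tr}\phi(m_i\Sigma_i)=1$, and set
$$
A_i=m_i\Sigma_i,\qquad T_i=\phi(A_i),\qquad \Pi_i=\lambda_i^{-1}(I-T_i),\qquad Q_i=(X_iX_i^\top/N_i+\lambda_iI)^{-1}.
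$$

**Lemma 2.2** (Li et al., 2026, Lemmas B.6 and B.7). *For deterministic unit vectors $u,w$ and deterministic matrices $D$ of bounded norm, almost surely*
$$
u^\top(Q_i-\Pi_i)w\to0,\qquad u^\top\big(Q_iDQ_i-\Pi_i(D+c_i(D)\Sigma_i)\Pi_i\big)w\to0,
$$
*where*
$$
c_i(D)=\frac{\alpha_i^{-1}\operatorname{tr}\Sigma_i\Pi_iD\Pi_i}{(1+\alpha_i^{-1}\operatorname{tr}\Sigma_i\Pi_i)^2-\alpha_i^{-1}\operatorname{tr}(\Sigma_i\Pi_i)^2}.
$$

## 3. Theoretical Analysis

With $\rho_i=\sigma^2/(\alpha_i\lambda_i)$, define
$$
U_i=T_i^2+c_i(I)\Sigma_i(I-T_i)^2,\qquad V_i=U_i-T_i^2+\rho_i(T_i-U_i),
$$
$$
G=\Sigma_0T_0^2+c_0(\Sigma_0)\Sigma_0(I-T_0)^2 .
$$
For a tuned teacher, $\rho_i=1$ and $V_i=T_i-T_i^2$.

**Proposition 3.1.** *Let $B=\sum_{i\ge1}\xi_iT_i$. Under Assumption 2.1, $\mathbf{ER}(\xi)=\mathcal R(\xi)+o(1)$, where*
$$
\mathcal R(\xi)=\operatorname{tr}G\Big(B^2+\sum_{i\ge1}\xi_i^2V_i\Big)+2\operatorname{tr}(\xi_0G-\Sigma_0T_0)B+\operatorname{tr}\Sigma_0\big[(I-\xi_0T_0)^2+\xi_0^2V_0\big]. \tag{2}
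$$

### 3.1. A single student

A *diagonal rearrangement* replaces each $\Sigma_i$ by a diagonal matrix with the same eigenvalues, in some order. We write $\mathcal R'$ for its risk (2).

**Theorem 3.2.** *Suppose Assumption 2.1 holds.*

*(1) If at most two of $\Sigma_0,\dots,\Sigma_K$ are not multiples of $I$, and in particular if $K=1$, then a single diagonal rearrangement satisfies $\mathcal R'(\xi)=\mathcal R(\xi)+o(1)$ for every fixed $\xi$ and all fixed penalties.*

*(2) In general, for each fixed $\xi$ there is a diagonal rearrangement with*
$$
\mathcal R'(\xi)\le\mathcal R(\xi)+\tfrac14\max_{i\ge1}\xi_i^2\,\operatorname{tr}G+o(1).
$$
*The constant $1/4$ cannot be lowered, even for $K=3$.*

*Remark 3.3.* The example behind sharpness is a Bell inequality for teachers. For three tuned teachers, the total disagreement $\sum_{i<j}\mathbb E\|\hat\beta_i-\hat\beta_j\|^2$ is asymptotically at most $2$ if the covariances commute. Otherwise it can approach $9/4$.

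The rearrangement in part (2) depends on $\xi$. Students who weight the same teachers differently may therefore need incompatible rearrangements. We next measure the cost of this conflict.

### 3.2. Students who share teachers

From now on $\Sigma_0=I$, the teachers are tuned, and $\alpha_1=\dots=\alpha_K=\alpha$. A *network of order $d$* is a probability distribution $\mu$ on the $d$-element subsets $\Gamma$ of $\{1,\dots,K\}$. Each $\Gamma$ in its support represents a student who can consult only the teachers in $\Gamma$. We put $a=d\alpha$.

A *design* is a tuple $(\Sigma_1,\dots,\Sigma_K)$ of nonzero positive semidefinite matrices of any common size, with $\operatorname{tr}\Sigma_i\le1$. Thus no source has more input power than the target. The equation for $m_i$ becomes $\sigma^2m_i+\operatorname{tr}T_i=\alpha$. Since $\operatorname{tr}A_i\le m_i$, this gives
$$
\operatorname{tr}\psi(A_i)\le\alpha . \tag{3}
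$$

We first consider label-free students, with $\xi_0=0$, $\lambda_0\to0$ and $X_0$ of full row rank. Then $\beta_{\mathsf s}=\sum_{i\in\Gamma}\xi_i\hat\beta_i$, and (2) applies with $T_0=G=I$. The risk with optimal imitation parameters is
$$
\mathcal E_\Gamma=\min_{\xi\in\mathbb R^\Gamma}\Big\{\Big\|I-\sum_{i\in\Gamma}\xi_iT_i\Big\|_2^2+\sum_{i\in\Gamma}\xi_i^2\operatorname{tr}(T_i-T_i^2)\Big\}. \tag{4}
$$
This quantity is unchanged when each $\Sigma_i$ is replaced by $\Sigma_i\otimes I_k$, so every design describes an actual high-dimensional limit. Students with labels are treated in Section 5.1.

Let $\mathcal E^{\rm all}(\mu)$ be the infimum of $\sum_\Gamma\mu(\Gamma)\mathcal E_\Gamma$ over all designs. Let $\mathcal E^{\rm diag}(\mu)$ be the infimum over jointly diagonalizable designs, whose spectra may be chosen freely. We prove our lower bounds for the smaller quantity
$$
\mathcal L_\Gamma=\operatorname{tr}\Big(I+\sum_{i\in\Gamma}A_i\Big)^{-1}.
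$$

Three benchmarks appear. With $s=\psi^{-1}(a)$, and with $\operatorname{Poi}(\ell)$ a Poisson variable of mean $\ell$, they are
$$
E_{\rm pool}=\frac1{1+s},\qquad
E_{\rm Poi}=\inf_{x>0}\ \mathbb E\,\frac{1}{1+x\operatorname{Poi}(a/\psi(x))},\qquad
E_{\rm iso}=\frac1{1+a/(1+\sigma^2)} .
$$
The first is the risk of one tuned ridge estimator trained on $aM$ samples from the target distribution. The last is the limit of $\mathcal E_\Gamma$ as $d\to\infty$ when every $\Sigma_i=I$.

**Theorem 3.4.** *For every design, $\mathcal E_\Gamma\ge\mathcal L_\Gamma\ge E_{\rm pool}$. We have $\mathcal E_\Gamma=E_{\rm pool}$ if and only if the matrices $\Sigma_i/d$, $i\in\Gamma$, are projections that sum to $I$. Moreover, the spectral projections $P_i=\mathbf 1\{A_i>s/2\}$ satisfy*
$$
\Big\|\sum_{i\in\Gamma}P_i-I\Big\|_1\le C\sqrt{\mathcal L_\Gamma-E_{\rm pool}}, \tag{5}
$$
*where $C$ depends only on $d,a,\sigma$.*

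Distillation therefore matches pooling exactly when the source covariances resolve the identity. The projection $P_i$ does not depend on which student consults teacher $i$, so the Kochen–Specker obstruction applies. Cabello et al. (1996) give 18 unit vectors in $\mathbb R^4$ forming nine orthonormal bases, with each vector in exactly two of them.

**Corollary 3.5.** *Take these 18 vectors as teachers and the nine bases as equally weighted students. For all $\alpha,\sigma>0$, we have $\mathcal E^{\rm all}=E_{\rm pool}<\mathcal E^{\rm diag}$.*

Our main result determines how large this gap can be.

**Theorem 3.6.** *Fix $a,\sigma>0$, let $\alpha=a/d$, and let $d\to\infty$.*

*(1) Uniformly over all networks $\mu$ of order $d$,*
$$
E_{\rm pool}\le\mathcal E^{\rm all}(\mu)\le\mathcal E^{\rm diag}(\mu)\le E_{\rm Poi}+o(1).
$$

*(2) There are networks $\mu_d$, not depending on $a$ or $\sigma$, for which one design gives every student $\mathcal E_\Gamma\le E_{\rm pool}+4/d$, whereas for each $\epsilon>0$,*
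$$
\sup_{\text{jointly diagonalizable designs}}\ \mu_d\{\Gamma:\mathcal L_\Gamma<E_{\rm Poi}-\epsilon\}\longrightarrow0 .
$$
*Consequently,*
$$
\sup_\mu\big[\mathcal E^{\rm diag}(\mu)-\mathcal E^{\rm all}(\mu)\big]\longrightarrow E_{\rm Poi}-E_{\rm pool}.
$$

*(3) We have $E_{\rm pool}<E_{\rm Poi}\le E_{\rm iso}$, and*
$$
E_{\rm Poi}=E_{\rm iso}\iff a\le\sigma^2(1+\sigma^2).
$$
*As $\sigma\to0$, the three benchmarks tend to $(1-a)_+$, $e^{-a}$ and $(1+a)^{-1}$.*

Without teachers, a label-free student has risk $1$. Its gain from distillation is therefore $1-\mathcal E_\Gamma$.

**Corollary 3.7.** *For every network of any order and all $\alpha,\sigma>0$,*
$$
1-\mathcal E^{\rm diag}\ge(1-1/e)\,(1-\mathcal E^{\rm all}),
$$
*and no larger constant is valid.*

*Remark 3.8.* Part (3) sharpens the observation of Li et al. (2026) that covariate shift can be beneficial. Take $\sigma=1$ and $a=2$. On $\mu_d$, the limiting risk without shift is $1/2$, and no jointly diagonalizable shift improves on it. A non-commuting shift lowers it to $\sqrt2-1$. An analysis restricted to a common eigenbasis would wrongly conclude that shift cannot help here.

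## 4. Uncomputable excess risk

Formula (4) is easy to evaluate for a given design. One might hope for a comparable formula for the best design, as in the extremal case above. No computable formula exists.

**Theorem 4.1.** *Fix $d=3$ and any $\alpha,\sigma>0$. There is $\delta>0$ such that no algorithm, given a network $\mu$ with rational weights, distinguishes*
$$
\mathcal E^{\rm all}(\mu)=E_{\rm pool}\qquad\text{from}\qquad\mathcal E^{\rm all}(\mu)\ge E_{\rm pool}+\delta,
$$
*even under the promise that one of the two holds.*

The proof uses (5) to turn nearly optimal source domains into an approximate quantum coloring of a graph.

## 5. Extension

### 5.1. Students with labels

Consider the full student (1), with arbitrary $\alpha_0,\lambda_0>0$. Since $\Sigma_0=I$, we may write $T_0=s_1I$ and $G=U_0=s_2I$. Let $v=\rho_0(s_1-s_2)>0$, the limiting variance of the student-only estimator.

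**Proposition 5.1.** *The minimum of $\mathcal R$ over $\xi_0$ and $(\xi_i)_{i\in\Gamma}$, with the other entries zero, is $F(\mathcal E_\Gamma)$, where*
$$
F(E)=1-\frac{s_1^2}{s_2}+\frac{s_1^2}{s_2}\cdot\frac{vE}{v+s_2E}.
$$
*Moreover, for every $\epsilon>0$ there are parameters and a network on which every jointly diagonalizable design achieves at most a fraction $\epsilon$ of the optimal average gain over the tuned student-only baseline.*

On $[0,1]$, the derivative $F'$ lies between two positive constants. Hence Corollary 3.5 and Theorem 4.1 also hold for students with labels, with $F(E_{\rm pool})$ in place of $E_{\rm pool}$. The last assertion shows that the relative price of joint diagonalizability is unbounded for such students.

### 5.2. Other teachers and matrix weights

The lower bounds are not caused by the choice of penalty or by the use of scalar imitation parameters.

**Proposition 5.2.** *Let $\mathcal L_\Gamma$ be computed for tuned teachers. Uniformly over all square-integrable estimators $\tilde\beta_i=W_i(X_i)y_i$,*
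$$
\mathbb E\Big\|\beta-\sum_{i\in\Gamma}\tilde\beta_i\Big\|^2\ge\mathcal L_\Gamma-o(1).
$$

Thus the Poisson barrier of Theorem 3.6(2) remains even if each label-free student may retune its teachers and combine them with arbitrary deterministic matrices.

## 6. Conclusion

For an isotropic random parameter, joint diagonalizability is harmless with one teacher. With shared teachers it can remove the entire benefit of covariate shift, and its worst-case price is the difference between a Poisson risk and the risk of pooling. Our analysis does not cover model shift or a deterministic parameter. The extremal networks also have $d^{O(d)}$ teachers, although a strict gap already occurs with 18. It remains open whether networks of polynomial size can exhibit the full gap.

## A. Proofs

### A.1. Basic Tools

The first lemma is a classical rearrangement argument (cf. Coffman & Yannakakis, 1984).

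**Lemma A.1.** *Real random variables $Y_1,\dots,Y_K$, each supported in an interval of length $\ell$, can be coupled so that $\operatorname{Var}(\sum_iY_i)\le\ell^2/4$.*

**Proof.** Couple two of the variables in opposite order, using their quantile functions. Between any two outcomes their increments have opposite signs, so their sum is again supported in an interval of length $\ell$. Repeat with this sum and the next variable. A variable in an interval of length $\ell$ has variance at most $\ell^2/4$. ∎

**Lemma A.2.** *Let $\pi$ be a probability measure on $[0,\tau^{-1}]^{K+1}$ whose marginals are the empirical spectral distributions of $\Sigma_0,\dots,\Sigma_K$. There is a diagonal rearrangement whose joint empirical distribution $\pi'$ satisfies $\int\Psi\,d(\pi-\pi')=o(1)$, uniformly over functions $\Psi$ with bounded supremum and Lipschitz norms.*

**Proof.** Divide each axis into $n=\lfloor M^{1/(K+2)}\rfloor$ equal intervals. In each product cell $\mathcal C$, form $\lfloor M\pi(\mathcal C)\rfloor$ tuples of unused eigenvalues. The marginal condition guarantees that enough are available. At most $n^{K+1}$ tuples remain, and we form them arbitrarily. The error is $O(1/n+n^{K+1}/M)$. ∎

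The next lemma says that product tests cannot distinguish a random orthonormal basis from independent uniform vectors. We write $\bar f$ for the mean of a function on a sphere.

**Lemma A.3.** *Let $(v_1,\dots,v_d)$ be a Haar-distributed orthonormal basis of $\mathbb R^d$. Then*
$$
\epsilon_d:=\sup_f\Big|\mathbb E\prod_{j=1}^d\big(1-f(v_j)\big)-e^{-d\bar f}\Big|\longrightarrow0,
$$
*where the supremum is over Borel functions $f:S^{d-1}\to[0,1]$.*

**Proof.** *Step 1.* For $f:S^{n-1}\to[0,1]$ with $n\ge3$, let $Rf(v)$ be the mean of $f$ over the unit sphere of $v^\perp$. We claim that for every integer $D\ge1$ and uniform $v$,
$$
\bar f\le n^{-3/4}\quad\Longrightarrow\quad\mathbb P\big(|Rf(v)-\bar f|>n^{-5/4}\big)\le C_Dn^{-D}. \tag{6}
$$

The operator $R$ annihilates spherical harmonics of odd degree. It multiplies those of degree $2j$ by
$$
\theta_j=(-1)^j\prod_{l=0}^{j-1}\frac{2l+1}{n-1+2l}
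$$
(Groemer, 1996, Section 3.4). In particular, $|\theta_j|$ decreases in $j$ and is at most $C_jn^{-j}$.

A harmonic $h$ of degree $\ell$ satisfies $\|h\|_{L^r}\le(r-1)^{\ell/2}\|h\|_{L^2}$ on the sphere, for $r\ge2$. Indeed, its homogeneous extension satisfies this inequality for a standard Gaussian vector $g$ (Janson, 1997, Theorem 5.10). The Gaussian $L^r$ norm is the spherical one multiplied by the $L^r$ norm of $\|g\|^\ell$, and the latter increases with $r$.

Let $f_{2j}$ be the component of $f$ of degree $2j$. Since $\|f\|_{L^2}\le\bar f^{1/2}\le n^{-3/8}$, we have
$$
\Big\|\sum_{1\le j<k}\theta_jf_{2j}\Big\|_{L^r}\le C_{r,k}\,n^{-11/8},\qquad
\Big\|\sum_{j\ge k}\theta_jf_{2j}\Big\|_{L^2}\le C_k\,n^{-k}.
$$
The two sums add up to $Rf-\bar f$. By Markov's inequality, the probability in (6) is at most $C_{r,k}(n^{-r/8}+n^{5/2-2k})$. Taking $r=8D$ and $k=D+2$ proves the claim.

*Step 2.* Now fix any $L>0$ and $k\ge1$, and suppose that $\bar f\le L/d$. Put
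$$
p_j=\mathbb E[f(v_{j+1})\mid v_1,\dots,v_j],\qquad u_j=\mathbb E\prod_{i\le j}f(v_i).
$$
The restriction of $f$ to the unit sphere of $\{v_1,\dots,v_{j-1}\}^\perp$ has mean $p_{j-1}$, and its transform $R$ at $v_j$ is $p_j$. Apply (6) successively with $D=k+1$. Outside an event of probability $O(d^{-k-1})$, we obtain $|p_j-\bar f|\le Cd^{-5/4}$ for all $j<k$. At each step this bound also verifies the hypothesis of (6) for the next step, once $d$ is large. Therefore
$$
|u_{j+1}-\bar fu_j|\le Cd^{-5/4}u_j+O(d^{-k-1}),\qquad j<k .
$$
By induction, $d^ju_j=(d\bar f)^j+O(d^{-1/4})$ for $j\le k$, uniformly in $f$.

The Bonferroni inequalities and exchangeability give
$$
\Big|\mathbb E\prod_{j=1}^d(1-f(v_j))-\sum_{j<k}(-1)^j\binom dju_j\Big|\le\binom dku_k .
$$
Comparing with the exponential series, the error in the lemma is at most $2L^k/k!+o(1)$ on the class $\bar f\le L/d$. Since $k$ is arbitrary, it tends to zero uniformly on this class.

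*Step 3.* If $\bar f>L/d$, replacing $f$ by $Lf/(d\bar f)$ increases the product. By Step 2, both terms in the lemma then lie in $[0,e^{-L}+o(1)]$. Let $L\to\infty$. ∎

The last tool solves a variational problem. For $u>0$, let $k(u,x)=(1-e^{-ux})/\psi(x)$. It extends continuously to $x\in[0,\infty]$, with $k(u,0)=u/(1+\sigma^2)$ and $k(u,\infty)=0$, and it satisfies $0\le k\le u/\sigma^2$. For a probability measure $\kappa$ on $[0,\infty]$, define
$$
J(\kappa)=\int_0^\infty\exp\Big(-u-a\int k(u,x)\,\kappa(dx)\Big)du .
$$

**Lemma A.4.** *We have $\min_\kappa J(\kappa)=E_{\rm Poi}$, and the minimum is attained at a point mass $\delta_x$ with $0\le x<\infty$. Moreover, $J(\delta_0)=E_{\rm iso}$, and $\delta_0$ is a minimizer if and only if $a\le\sigma^2(1+\sigma^2)$.*

**Proof.** Let $S\ge0$ be infinitely divisible, with drift $a\kappa(\{0\})/(1+\sigma^2)$ and Lévy measure $a\kappa(dx)/\psi(x)$ on $(0,\infty)$. Then $\mathbb Ee^{-uS}=\exp(-a\int k\,d\kappa)$, and hence $J(\kappa)=\mathbb E(1+S)^{-1}$. For $\kappa=\delta_x$ with $0<x<\infty$, we have $S=x\operatorname{Poi}(a/\psi(x))$. For $\kappa=\delta_0$, the variable $S$ is the constant $s_0=a/(1+\sigma^2)$.

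The functional $J$ is convex and weakly continuous on a compact set, so it has a minimizer. Its derivative at $\kappa$ in the direction $\kappa'-\kappa$ is $-a\int r_\kappa\,d(\kappa'-\kappa)$, where
$$
r_\kappa(x)=\int_0^\infty e^{-u}\,\mathbb Ee^{-uS}\,k(u,x)\,du=\frac{h(x)}{1+\sigma^2(1+x)},\qquad
h(x)=\mathbb E\frac{1+x}{(1+S)(1+x+S)} .
$$
Thus $\kappa$ is a minimizer if and only if it is carried by the maximizers of $r_\kappa$.

At a minimizer, $J(\kappa)\le J(\delta_0)<1$. Hence $\mathbb P(S>0)>0$ and $h$ is strictly concave. Let $r^*=\max r_\kappa$. It is not attained at infinity, since $r_\kappa(\infty)=0<r_\kappa(0)$. The function $h(x)-r^*(1+\sigma^2(1+x))$ is strictly concave and nonpositive, so it has only one zero. Therefore $\kappa$ is a point mass. Continuity at $x=0$ now gives $\min J=E_{\rm Poi}$.

Finally, take $\kappa=\delta_0$. By concavity of $h$, the point $0$ maximizes $r_\kappa$ if and only if
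$$
(\log r_\kappa)'(0)=\frac{s_0}{1+s_0}-\frac{\sigma^2}{1+\sigma^2}\le0 ,
$$
that is, if and only if $s_0\le\sigma^2$. ∎

### A.2. Proof of Proposition 3.1

Put $z=\alpha_i^{-1}\operatorname{tr}\Sigma_i\Pi_i$. The equation for $m_i$ gives $\lambda_im_i=1/(1+z)$, so $\Sigma_i\Pi_i\preceq(1+z)I$. The denominator of $c_i(D)$ is therefore at least $1+z$, and $c_i(D)$ is bounded.

Let $S_i=I-\lambda_iQ_i$. Take expectations in Lemma 2.2 by bounded convergence, and choose the unit vectors to attain the spectral norm. This gives
$$
\|\mathbb ES_i-T_i\|\to0,\qquad\|\mathbb ES_i^2-U_i\|\to0,\qquad\|\mathbb ES_0\Sigma_0S_0-G\|\to0 .
$$

We have $\hat\beta_i=S_i\beta+n_i$. Given $\beta$ and the inputs, the vectors $n_i$ are independent and centered, with covariance $\sigma^2(S_i-S_i^2)/(N_i\lambda_i)$. Hence $b=\sum_{i\ge1}\xi_i\hat\beta_i$ satisfies, in spectral norm,
$$
M\,\mathbb Eb\beta^\top=B+o(1),\qquad M\,\mathbb Ebb^\top=B^2+\sum_{i\ge1}\xi_i^2V_i+o(1).
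$$
By (1), $\beta_{\mathsf s}-\beta=S_0b+(\xi_0\hat\beta_0-\beta)$, and $(X_0,\varepsilon_0)$ is independent of $(b,\beta)$. Expanding the square gives the three terms of (2). ∎

### A.3. Proof of Theorem 3.2

Write $T_i=t_i(\Sigma_i)$, $V_i=v_i(\Sigma_i)$ and $G=g(\Sigma_0)$. These scalar functions depend only on the spectra. They are uniformly bounded and Lipschitz on $[0,\tau^{-1}]$, with $0\le t_i\le1$ and $g\ge0$. Let $Y(x)=\sum_{i\ge1}\xi_it_i(x_i)$, let $\mathcal R_0$ be the last term of (2), and set
$$
\Psi(x)=g(x_0)\Big[Y(x)^2+\sum_{i\ge1}\xi_i^2v_i(x_i)\Big]+2\big[\xi_0g(x_0)-x_0t_0(x_0)\big]Y(x)+\mathcal R_0 .
$$
A diagonal rearrangement has $\mathcal R'=\int\Psi\,d\pi'$. By Lemma A.2, it suffices to construct a suitable coupling $\pi$ of the spectra.

(1) Let the two exceptional matrices $\Sigma,\tilde\Sigma$ have eigenpairs $(x_j,u_j)$ and $(\tilde x_l,\tilde u_l)$. Give $(x_j,\tilde x_l)$ the mass $(u_j^\top\tilde u_l)^2/M$. The other coordinates are constant. Every term of (2) has the form $\operatorname{tr}f(\Sigma)\tilde f(\tilde\Sigma)$, so $\mathcal R=\int\Psi\,d\pi$. This $\pi$ does not depend on $\xi$ or on the penalties.

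(2) Fix an orthonormal eigenbasis of $\Sigma_0$. For each vector $u$ in it, let $x_0$ be its eigenvalue, and let $x_i$ follow the spectral measure of $\Sigma_i$ at $u$. This means that $\mathbb Ef(x_i)=u^\top f(\Sigma_i)u$ for all $f$. By Lemma A.1 with $\ell=\max_{i\ge1}|\xi_i|$, these variables can be coupled so that
$$
\mathbb EY^2\le(u^\top Bu)^2+\ell^2/4\le u^\top B^2u+\ell^2/4 .
$$
The expectations of the other terms of $\Psi$ do not depend on the coupling. Averaging over $u$ gives a measure $\pi$ with the required marginals and with $\int\Psi\,d\pi\le\mathcal R+\ell^2\operatorname{tr}G/4$.

For sharpness, take $\Sigma_0=I$, so that $T_0=s_1I$ and $G=s_2I$ for positive scalars $s_1,s_2$. Take three tuned teachers with the same ratio $\alpha$, and set $\xi_0=0$ and $\xi_1=\xi_2=\xi_3=2s_1/(3s_2)$. Then
$$
\mathcal R=1-\frac{s_1^2}{s_2}+s_2\xi_1^2\,\mathcal B,\qquad
\mathcal B=\big\|T_1+T_2+T_3-\tfrac32I\big\|_2^2+\sum_{i=1}^3\operatorname{tr}(T_i-T_i^2).
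$$
For diagonal matrices, $\mathcal B$ is an average of quantities $\mathbb E(b_1+b_2+b_3-3/2)^2$ with independent Bernoulli variables $b_i$. Hence $\mathcal B\ge1/4$.

Now let $P_1,P_2,P_3$ project onto three lines at mutual angles of $60^\circ$ in $\mathbb R^2$, so that $\sum_iP_i=\frac32I$. Take $\Sigma_i=2P_i\otimes I$. Then $T_i=tP_i\otimes I$, with $t\to1$ as $\alpha\to\infty$, and
$$
\mathcal B=\tfrac94(1-t)^2+\tfrac32t(1-t)\to0 .
$$
This proves sharpness. Remark 3.3 follows because the total disagreement equals $9/4-\mathcal B+o(1)$. ∎

### A.4. Proof of Theorem 3.4 and Corollary 3.5

All sums are over $i\in\Gamma$, and $A=\sum A_i$. With $W_i=\xi_i(I+A_i)^{-1}A_i^{1/2}$, the objective in (4) is
$$
\Big\|I-\sum W_iA_i^{1/2}\Big\|_2^2+\sum\|W_i\|_2^2 .
$$
Over unrestricted matrices $W_i$, this is minimized at $W_i=(I+A)^{-1}A_i^{1/2}$, with value $\mathcal L_\Gamma$. Hence $\mathcal E_\Gamma\ge\mathcal L_\Gamma$.

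Let $\Delta=\mathcal L_\Gamma-E_{\rm pool}=\phi(s)-\operatorname{tr}\phi(A)$, and define
$$
D_1=\sum\operatorname{tr}\phi(A_i)-\operatorname{tr}\phi(A)=\sum\operatorname{tr}A_i\big[(I+A_i)^{-1}-(I+A)^{-1}\big],
$$
$$
D_2=\operatorname{tr}(A-sI)^2(I+A)^{-1}.
$$
Both are nonnegative. The scalar identity
$$
x-s=(1+s)^2\big(\phi(x)-\phi(s)\big)+\frac{(x-s)^2}{1+x}
$$
gives $\operatorname{tr}A-s=D_2-(1+s)^2\Delta$. Summing (3) and using $a=\psi(s)$, we obtain
$$
D_1+\sigma^2D_2\le\big(1+\sigma^2(1+s)^2\big)\Delta . \tag{7}
$$
In particular, $0\le\Delta\le1$.

We next prove (5). Since $\operatorname{tr}A\le a/\sigma^2$, the Cauchy–Schwarz inequality and (7) give
$$
\|A-sI\|_1\le\sqrt{D_2(1+\operatorname{tr}A)}\le C\sqrt\Delta .
$$
Let $B_i=\min(A_i/s,1)$. Because $A_i\preceq A$, monotonicity of eigenvalues gives
$$
\|A_i-sB_i\|_1=\operatorname{tr}(A_i-sI)_+\le\operatorname{tr}(A-sI)_+\le C\sqrt\Delta .
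$$
It follows that $\|\sum B_i-I\|_1\le C\sqrt\Delta$. For $b\in[0,1]$ we have $\phi(sb)-b\phi(s)\ge\phi(s)^2b(1-b)$. Using also $\operatorname{tr}\phi(A)\le\phi(s)$, we get
$$
\phi(s)^2\sum\operatorname{tr}(B_i-B_i^2)\le D_1+\phi(s)\Big(1-\sum\operatorname{tr}B_i\Big)\le C\sqrt\Delta .
$$
Finally, $|b-\mathbf 1\{b>1/2\}|\le2b(1-b)$, so $\|B_i-P_i\|_1\le C\sqrt\Delta$. This proves (5).

Suppose that $\mathcal E_\Gamma=E_{\rm pool}$. Then $\Delta=0$, so $A_i=sP_i$ and $\sum P_i=I$. By (3), $\operatorname{tr}P_i\le1/d$, and equality must hold for each $i$. The equation for $m_i$ then gives $m_i=s/d$, so $\Sigma_i=dP_i$.

Conversely, suppose that $\Sigma_i=dP_i$ for arbitrary projections of trace $1/d$. Then $m_i=s/d$ and $T_i=\phi(s)P_i$. Choosing $\xi_i=1$ in (4) gives
$$
\mathcal E_\Gamma\le E_{\rm pool}+\phi(s)^2\sum_{i\ne j}\operatorname{tr}P_iP_j . \tag{8}
$$
If the matrices $\Sigma_i/d$ of a design are projections summing to $I$, then each has trace $1/d$ and they are mutually orthogonal. So (8) gives equality, and the theorem is proved.

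For the corollary, give the teacher with vector $w$ the covariance $4ww^\top$. Every student then has risk $E_{\rm pool}$. In a diagonal design, the matrices $P_i$ in (5) have entries in $\{0,1\}$. At each coordinate, the nine sums $\sum_{i\in\Gamma}P_i$ add up to an even number, so they cannot all equal one. Thus the left sides of (5) add up to at least $1$. Some student therefore has $\mathcal E_\Gamma\ge E_{\rm pool}+(9C)^{-2}$, with $C$ independent of the design. ∎

### A.5. Proof of Theorem 3.6 and Corollary 3.7

**Part (1).** Only the last inequality is new. Give each teacher an independent uniform color in $\{1,\dots,n\}$. A teacher of color $j$ receives $n$ times the projection onto the $j$-th coordinate of $\mathbb R^n$. The nonzero eigenvalue of its matrix $A_i$ is $x_n=\psi^{-1}(n\alpha)$.

Suppose that a student has $b_j$ teachers of color $j$, and give each of them the weight $(1+x_n)/(1+x_nb_j)$. The objective in (4) becomes $n^{-1}\sum_j(1+x_nb_j)^{-1}$. Averaging over colorings shows that, for every network,
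$$
\mathcal E^{\rm diag}\le\mathbb E\,\frac1{1+x_n\operatorname{Bin}(d,1/n)} . \tag{9}
$$
Fix $x>0$ and take $n=\lceil d\psi(x)/a\rceil$. Then $x_n\to x$, and the binomial variable converges in law to $\operatorname{Poi}(a/\psi(x))$. Taking the infimum over $x$ proves part (1).

**Part (2).** Let $d\ge2$. Take as teachers the points of a finite $1/d$-net of $S^{d-1}$, and let $w(v)$ be a Borel choice of nearest net point. Let $\mu_d$ be the law of
$$
\Gamma=\{w(v_1),\dots,w(v_d)\}
$$
for a Haar basis $(v_1,\dots,v_d)$. These $d$ points are distinct, because $2/d<\sqrt2$.

Consider the design $\Sigma_w=d\,ww^\top$. Distinct members of $\Gamma$ have inner product at most $2/d$ in absolute value, so each term of the sum in (8) is at most $4/d^3$. Hence $\mathcal E_\Gamma\le E_{\rm pool}+4/d$.

Now take any jointly diagonalizable design, of any size. In a common eigenbasis, let $A_v(\omega)$ be the $\omega$-th diagonal entry of $A_{w(v)}$, and let $\mathbb E_\omega$ denote the average over coordinates. Then $\mathcal L_\Gamma$ equals
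$$
\mathcal L(v_1,\dots,v_d)=\mathbb E_\omega\frac1{1+\sum_jA_{v_j}(\omega)}=\mathbb E_\omega\int_0^\infty e^{-u}\prod_{j=1}^de^{-uA_{v_j}(\omega)}\,du . \tag{10}
$$

We first bound its mean. Let $\nu$ be $d$ times the law of $A_v(\omega)$, for independent uniform $v$ and $\omega$. By (3), $\int\psi\,d\nu\le a$. Define $\kappa(dx)=\psi(x)\nu(dx)/a$, and put the missing mass at infinity. Apply Lemma A.3 to $f(v)=1-e^{-uA_v(\omega)}$, then Jensen's inequality in $\omega$, and then Lemma A.4:
$$
\mathbb E\mathcal L\ge\int_0^\infty\exp\Big(-u-\int(1-e^{-ux})\,\nu(dx)\Big)du-\epsilon_d=J(\kappa)-\epsilon_d\ge E_{\rm Poi}-\epsilon_d .
$$

We next bound its variance. By (10), both $\mathcal L$ and $\mathcal L^2$ are mixtures of products $\prod_j(1-f(v_j))$ with $0\le f\le1$. Also, $|e^{-dp}-(1-p)^d|\le1/d$ for $p\in[0,1]$. So, by Lemma A.3, the first two moments of $\mathcal L$ change by at most $\epsilon_d+1/d$ when the basis is replaced by independent uniform vectors.

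For $S,x\ge0$ we have $0\le(1+S)^{-1}-(1+S+x)^{-1}\le\phi(x)$. Together with (3), this shows that changing one vector changes $\mathcal L$ by at most $\alpha$. For independent vectors, the Efron–Stein inequality therefore gives variance at most $d\alpha^2=a^2/d$. For the Haar basis, it follows that
$$
\operatorname{Var}\mathcal L\le a^2/d+3(\epsilon_d+1/d).
$$
Both bounds are uniform in the design, so Chebyshev's inequality proves the claim about $\mu_d$. The limit of the gap follows by combining it with part (1).

**Part (3).** Lemma A.4 gives $E_{\rm Poi}\le E_{\rm iso}$ and the criterion for equality. Since $a=\psi(s)<(1+\sigma^2)s$, we have $J(\delta_0)>E_{\rm pool}$. For $0<x<\infty$, put $\ell=a/\psi(x)$ and $E=J(\delta_x)$. Jensen's inequality, applied first to the Poisson variable and then to the measure $e^{-u}du$, gives
$$
E\ge\frac1{1+\ell x},\qquad E\ge e^{-\ell\phi(x)}>1-\ell\phi(x). \tag{11}
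$$
Hence
$$
\psi(1/E-1)=\sigma^2(1/E-1)+1-E<\ell\psi(x)=a,
$$
which means that $E>E_{\rm pool}$. The minimum in Lemma A.4 is attained, so $E_{\rm Poi}>E_{\rm pool}$.

By (11), $E_{\rm Poi}\ge e^{-a}$. The choice $x=1/\sigma$ gives $E_{\rm Poi}\le e^{-a/\psi(1/\sigma)}+\sigma$, which tends to $e^{-a}$ as $\sigma\to0$. The other two limits follow directly from the definitions.

**Corollary 3.7.** Take $n=d$ in (9), so that $x_n=s$. Then
$$
1-\mathcal E^{\rm diag}\ge\big(1-(1-1/d)^d\big)\phi(s)\ge(1-1/e)(1-E_{\rm pool})\ge(1-1/e)(1-\mathcal E^{\rm all}).
$$
For sharpness, use $\mu_d$ with $a=1$, let $d\to\infty$, and then let $\sigma\to0$. ∎

### A.6. Proof of Theorem 4.1

For a finite simple graph with a probability distribution $p$ on its edges, define
$$
\operatorname{def}(p)=\inf\sum_{uv}p(uv)\sum_{c=1}^3\operatorname{tr}P_{uc}P_{vc}.
$$
The infimum is over complex projections $P_{uc}$ of any common finite size, with $P_{u1}+P_{u2}+P_{u3}=I$ for every vertex $u$. We use the following result.

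**Theorem A.5** (Culf & Mastel, 2024, Theorem 4.14 and its corollary for the assignment algebra). *There are a constant $\delta_0>0$ and a computable map from Turing machines to graphs with rational edge distributions $p$, such that $\operatorname{def}(p)=0$ if the machine halts and $\operatorname{def}(p)\ge\delta_0$ otherwise.*

Given such a graph, create teachers $(u,c)$ and $(uv,c)$ for all vertices $u$, edges $uv$ and colors $c\in\{1,2,3\}$. To sample $\Gamma\sim\mu$, draw $uv\sim p$ and then choose uniformly among the five triples
$$
\{(u,1),(u,2),(u,3)\},\qquad\{(v,1),(v,2),(v,3)\},\qquad\{(u,c),(v,c),(uv,c)\}\quad(c=1,2,3).
$$
By Theorem A.5 and the undecidability of halting, it suffices to prove
$$
\mathcal E^{\rm all}(\mu)-E_{\rm pool}\le\operatorname{def}(p)\le C\sqrt{\mathcal E^{\rm all}(\mu)-E_{\rm pool}}, \tag{12}
$$
with $C$ depending only on $\alpha$ and $\sigma$.

**First inequality.** Take any admissible projections. Pass to the direct sum of their three cyclic color shifts, and then regard $\mathbb C^n$ as $\mathbb R^{2n}$. This preserves the objective and produces real projections of trace $1/3$. Choose a projection $P_{uv,c}$ of trace $1/3$ that is orthogonal to both $P_{uc}$ and $P_{vc}$. It exists by counting dimensions.

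Give each teacher three times its projection as covariance. By (8), the vertex triples have risk $E_{\rm pool}$, and the edge triples have risk at most $E_{\rm pool}+2\operatorname{tr}P_{uc}P_{vc}$. Averaging proves the first inequality.

**Second inequality.** Take any design and its projections $P_i$ from Theorem 3.4. For a triple $\Gamma$, put $H=\sum_{i\in\Gamma}P_i$ and $\eta_\Gamma=\|H-I\|_1$. Then
$$
\sum_{i\ne j\in\Gamma}\|P_iP_j\|_2^2=\operatorname{tr}H(H-I)\le3\eta_\Gamma . \tag{13}
$$

We round each vertex triple $P_1,P_2,P_3$ to an exact resolution of the identity. Let $W=P_1+2P_2+3P_3$, and let $P_1',P_2',P_3'$ be its spectral projections for $(-\infty,\frac32)$, $[\frac32,\frac52)$ and $[\frac52,\infty)$. On the range of $I-P_c'$ we have $|W-cI|\succeq\frac12I$. Thus, by (13),
$$
\|(I-P_c')P_c\|_2^2\le4\|(W-cI)P_c\|_2^2=4\Big\|\sum_{c'\ne c}c'P_{c'}P_c\Big\|_2^2\le C\eta_\Gamma .
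$$
Consequently,
$$
\sum_c\|P_c-P_c'\|_2^2=1-\operatorname{tr}H+2\sum_c\|(I-P_c')P_c\|_2^2\le C\eta_\Gamma .
$$
For every edge and color,
$$
\operatorname{tr}P'_{uc}P'_{vc}\le3\big(\|P_{uc}P_{vc}\|_2^2+\|P_{uc}-P'_{uc}\|_2^2+\|P_{vc}-P'_{vc}\|_2^2\big).
$$
The first term on the right is controlled by (13) for the edge triple. Averaging gives $\operatorname{def}(p)\le C\sum_\Gamma\mu(\Gamma)\eta_\Gamma$. Now apply (5) and Jensen's inequality, and take the infimum over designs. This proves (12). ∎

### A.7. Proof of Proposition 5.1

Put $x=\operatorname{tr}B$, $y=\operatorname{tr}B^2+\sum_{i\in\Gamma}\xi_i^2\operatorname{tr}V_i$ and $u=x+\xi_0$. Formula (2) becomes
$$
\mathcal R=1-2s_1u+s_2u^2+s_2(y-x^2)+v\xi_0^2 .
$$
Let $E=\mathcal E_\Gamma=\min(1-2x+y)\in(0,1)$. By homogeneity, the smallest $y$ for a given $x$ is $x^2/(1-E)$. Minimizing the last two terms subject to $x+\xi_0=u$ gives $wu^2$, where
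$$
w=\frac{s_2vE}{s_2E+v(1-E)} .
$$
The minimum over $u$ is $1-s_1^2/(s_2+w)=F(E)$.

For the last assertion, take $a=1$, $\alpha_0=2$ and a tuned $\lambda_0$. Then $v=s_1-s_2$, and $F(1)=1-s_1$ is the student-only risk. The gain $F(1)-F(E)$ is a constant multiple of $(1-E)/(v+s_2E)$, which decreases in $E$. By Theorem 3.6(2), the ratio of the best commuting gain to the best general gain on $\mu_d$ has upper limit at most
$$
\frac{(1-E_{\rm Poi})(v+s_2E_{\rm pool})}{(1-E_{\rm pool})(v+s_2E_{\rm Poi})}.
$$
Let $\sigma\to0$. Since $\psi(m_0)=2$, we have $s_1=\phi(m_0)\to1$. The bounds $s_1^2\le s_2\le s_1$ give $s_2\to1$ and $v\to0$. Also $E_{\rm pool}\to0$ and $E_{\rm Poi}\to1/e$, so the ratio tends to zero. ∎

### A.8. Proof of Proposition 5.2

Use the exact penalty $\lambda_i=\sigma^2M/N_i$, which changes $S_i$ by $o(1)$ in spectral norm. Define
$$
\bar A_i=\mathbb ES_i\,(I-\mathbb ES_i)^{-1},\qquad D=\Big(I+\sum_{i\in\Gamma}\bar A_i\Big)^{-1},\qquad b^*=D\sum_{i\in\Gamma}(I+\bar A_i)\hat\beta_i .
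$$
For this penalty,
$$
\mathbb E[\hat\beta_jy_j^\top\mid X_j]=\mathbb E[\beta y_j^\top\mid X_j]=X_j/M,\qquad
\mathbb E[\hat\beta_iy_j^\top\mid X_j]=(\mathbb ES_i)X_j/M\quad(i\ne j).
$$
Therefore, for $j\in\Gamma$,
$$
\mathbb E[(\beta-b^*)y_j^\top\mid X_j]=\Big[I-D(I+\bar A_j)-D\sum_{i\ne j}\bar A_i\Big]X_j/M=0 .
$$
Thus $\beta-b^*$ is orthogonal in $L^2$ to every estimator $\sum_iW_i(X_i)y_i$. Since $b^*$ has this form, it is the best such estimator. Its risk is $\mathbb E(\beta-b^*)^\top\beta=\operatorname{tr}D$.

Finally, $\|T_i\|$ is bounded away from $1$, so $\|\bar A_i-A_i\|\to0$. Hence $\operatorname{tr}D=\mathcal L_\Gamma+o(1)$. ∎
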